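\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pool}{\operatorname{Pool}}

\title{Padding and Permutation Invariance of Masked\\
Attention Pooling Are One Identity: A Proof by Associativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention pooling reduces a bag of instances to one vector, and a mask tells it
which stored rows belong to the bag. Sadek and Yilmaz proved, by two separate
arguments, that the result is unaffected by reordering the rows and by adding
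masked rows. We obtain both theorems from a one-line computation. Read the mask
as a row vector of zeros and ones. The pooled output is then a function of one
vector--matrix product, and both invariances are instances of the associative
law $\mu(EH)=(\mu E)H$. The proof covers all finite index sets, feature
dimensions, masks, and real padding values, with no special case for empty
bags. It is a written proof and has not been formalized.
\end{abstract}

\section{Introduction}

Multiple instance learning predicts one label from a bag of instances.
Attention pooling~\cite{ilse2018} summarizes the bag by a softmax-weighted
average of their embeddings. When bags are stored in arrays of a common length,
a mask distinguishes instances from filler, and the summary should be
independent of the storage layout in two ways:
\begin{enumerate}
\item \textbf{Padding invariance.} Extra masked rows have no effect, whatever
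numbers they hold.
\item \textbf{Permutation invariance.} The order of the rows has no effect.
\end{enumerate}
Sadek and Yilmaz~\cite{sy2026} prove both properties and check their proofs in
Lean. For permutations they change variables in a sum. For padding they split
a sum and show that one part vanishes. Each argument is applied to the
normalizer and to the numerator.

This note uses one argument, once. Row $i$ of a matrix $H$ holds what instance
$i$ would contribute to the normalizer and the numerator if it were valid. The
mask is kept out of $H$ and multiplies it from the left. A change of layout is
then a matrix $E$ placed between the two. Bracketed with $H$, it selects rows
of the data. Bracketed with the mask, it moves the mask and fills the unused
positions with zeros. The contributions are:
\begin{itemize}
\item A factorization of the pooling operator that separates the mask, the
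data, and the guarded division (Section~\ref{sec:def}).
\item One identity that gives both invariances, and the irrelevance of masked
values, by substitution (Section~\ref{sec:proofs}).
\end{itemize}
The original proofs are already short, so the saving is modest. It lies in the
number of arguments: we do not treat order and padding separately, nor
numerator and normalizer. No lemma of~\cite{sy2026} is used in the proof.

\section{Background}

\paragraph{Matrices.}
All index sets are finite and may be empty, and an empty sum is zero. Vectors
are rows, and $H_i$ is row $i$ of a matrix $H$. We use the associative law
$\mu(EH)=(\mu E)H$, in which both sides expand to
$\sum_{k,i}\mu_kE_{ki}H_i$.

\paragraph{Selection matrices.}
For an injection $e:K\to I$, let $E$ be the $K\times I$ matrix with $E_{ki}=1$
if $i=e(k)$ and $E_{ki}=0$ otherwise. By the definition of the product, row $k$
of $EH$ is $H_{e(k)}$, while $\mu E$ has entry $\mu_k$ at position $e(k)$ and
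zeros outside the image of $e$.

\section{Masked attention pooling}\label{sec:def}

A bag on $I$ consists of features $x:I\to\R^d$, logits $s:I\to\R$, and a mask
$m:I\to\{0,1\}$, where $1$ stands for true (valid) and $0$ for false (masked).
The operator of~\cite{sy2026} is the following.

\begin{definition}[Masked attention pooling]\label{def:pool}
Put $(w_i,v_i)=(\exp s_i,\,x_i)$ if $m_i=1$ and $(w_i,v_i)=(0,0)$ if $m_i=0$.
Then
\[
\Pool(x,s,m)=N\Bigl(\sum_{i\in I}w_i,\ \sum_{i\in I}w_iv_i\Bigr),
\qquad\text{where}\quad
N(z,u)=\begin{cases}u/z,&z>0,\\ u,&\text{otherwise.}\end{cases}
\]
\end{definition}

Let $H(x,s)$ be the matrix whose row $i$ is $\exp(s_i)\,(1,x_i)\in\R^{1+d}$.
For either value of $m_i$, the pair $(w_i,w_iv_i)$ is $m_i$ times this row.
The definition therefore reads
\begin{equation}\label{eq:factor}
\Pool(x,s,m)=N\bigl(m\,H(x,s)\bigr).
\end{equation}

\section{Theorems}\label{sec:proofs}

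Let $e:K\to I$ be an injection with matrix $E$, let $\mu$ be any mask on $K$,
and write $H=H(x,s)$. Then $H(x\circ e,s\circ e)=EH$, since row $k$ of each is
$H_{e(k)}$. So by~\eqref{eq:factor},
\begin{equation}\label{eq:main}
\boxed{\;\Pool(x\circ e,\;s\circ e,\;\mu)
=N\bigl(\mu(EH)\bigr)
=N\bigl((\mu E)H\bigr)
=\Pool(x,\;s,\;\mu E).\;}
\end{equation}
The two main theorems of~\cite{sy2026} are two choices of $e$.

\begin{theorem}[Reindexing]\label{thm:reindex}
For every bag $(x,s,m)$ on $I$ and every bijection $e:K\to I$,
\[
\Pool(x\circ e,\;s\circ e,\;m\circ e)=\Pool(x,s,m).
\]
\end{theorem}

\begin{proof}
This is~\eqref{eq:main} with $\mu=m\circ e$, for which $\mu E=m$.
\end{proof}

\begin{theorem}[Padding]\label{thm:padding}
Let $(x,s,m)$ be a bag on $I$ and let $P$ be a finite set. Extend $x$ and $s$
arbitrarily to $\bar x$ and $\bar s$ on the disjoint union $I\sqcup P$, and
extend $m$ by zero to $\bar m$. Then
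\[
\Pool(x,s,m)=\Pool(\bar x,\bar s,\bar m).
\]
\end{theorem}

\begin{proof}
This is~\eqref{eq:main} for the data $\bar x,\bar s$, the inclusion
$e:I\to I\sqcup P$, and $\mu=m$, for which $\mu E=\bar m$.
\end{proof}

This completes the proof of the main result. A general injection
in~\eqref{eq:main} reorders the rows and interleaves padding in the same step.
The three remaining general statements of~\cite{sy2026} follow as directly.

\begin{proposition}[Masked values are irrelevant]\label{prop:congr}
For a fixed mask $m$, the output $\Pool(x,s,m)$ is determined by the
restrictions of $x$ and $s$ to $V=\{i:m_i=1\}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:main} for the inclusion $V\to I$ and the all-ones mask
$\mathbf 1$, it equals $\Pool(x|_V,s|_V,\mathbf 1)$.
\end{proof}

\begin{proposition}[All-masked bags]\label{prop:allmasked}
A bag with no valid row, empty or not, has output $0$.
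\end{proposition}

\begin{proof}
By~\eqref{eq:factor} the output is $N(0,0)=0$.
\end{proof}

\begin{corollary}[Instance-local scorers]\label{cor:scorer}
For every $f:\R^d\to\R$, the output $\Pool(x,f\circ x,m)$ is unchanged when $x$
and $m$ are permuted together.
\end{corollary}

\begin{proof}
Put $s=f\circ x$ in Theorem~\ref{thm:reindex}.
\end{proof}

Table~\ref{tab:compare} sets the two treatments side by side.

\begin{table}[t]
\centering
\small
\caption{What each statement requires. The last column rests on one check of
the two mask values, in~\eqref{eq:factor}, and one use of associativity,
in~\eqref{eq:main}.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}Xl@{}}
\toprule
Statement & Argument in~\cite{sy2026} & Choice of $e$ in~\eqref{eq:main}\\
\midrule
Reindexing & Change variables in the normalizer, compare the guarded
denominators, change variables in the numerator & a bijection\\
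Padding & Split the normalizer and the numerator over $I\sqcup P$, show that
the parts over $P$ vanish & $I\to I\sqcup P$\\
Interleaved padding & Compose the two theorems & any injection\\
Masked values & A further case analysis on the mask & $V\to I$\\
\bottomrule
\end{tabularx}
\end{table}

\section{From the JAX kernel to the theorems}\label{sec:kernel}

Read over $\R$, the three \texttt{where} operations of the kernel
\texttt{masked\_pool} in~\cite{sy2026} produce $m_is_i$, then $m_ix_i=v_i$,
then $m_i\exp(m_is_i)=w_i$. Its remaining lines form the two sums of
Definition~\ref{def:pool} and apply $N$. Hence~\eqref{eq:main} describes the
kernel's real-arithmetic behaviour at every shape.

Sadek and Yilmaz also certify that the programs traced at shapes $[3,2]$ and
$[5,2]$ compute $\Pool$. That step is independent of how the invariances are
proved, and we do not redo it. To compare the two programs, they then identify
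a five-element index type with a disjoint union and invoke both theorems.
Identity~\eqref{eq:main} makes this comparison in one step, with the inclusion
$\{0,1,2\}\to\{0,1,2,3,4\}$.

\section{Validation}

The following example illustrates~\eqref{eq:main} and can be checked by hand.
Take two valid instances with features $2,6$ and logits $0,\log3$. Store the
first in row $3$ and the second in row $1$, and fill row $2$ with feature $100$
and logit $\log5$. Then
\[
\mu=\begin{pmatrix}1&1\end{pmatrix},\qquad
E=\begin{pmatrix}0&0&1\\1&0&0\end{pmatrix},\qquad
H=\begin{pmatrix}3&18\\5&500\\1&2\end{pmatrix}.
\]
The rows $(1,2)$ and $(3,18)$ of $EH$ describe the original bag, and
$\mu E=(1,0,1)$ is the mask of the stored bag. Either bracketing gives
$(4,20)$, so both bags pool to $5$.

\section{Scope and limitations}

\paragraph{No machine check.}
The statements of Section~\ref{sec:proofs} have the full generality of those
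in~\cite{sy2026}, but our proofs have not been checked in Lean. The
simplification concerns the mathematical argument. We make no claim about the
length of a tactic script.

\paragraph{Real arithmetic.}
As in~\cite{sy2026}, all entries are real numbers. The proof does not apply to
floating point, where addition is not associative and zero times a nonfinite
value is not zero.

\paragraph{Architecture scope.}
The proof of~\eqref{eq:main} uses no property of $\exp$ or of $N$, which is why
empty bags need no separate treatment. It does require each row of $H$ to
travel with its instance. Logits recomputed from storage positions, for
example, need not do so.

\section{Related work}

The definition and all five numbered results are due to Sadek and
Yilmaz~\cite{sy2026}. The closest other treatment is the diagrammatic calculus
of Wang-Ma\'scianica and Khatri~\cite{wk2026}. They derive invariance under
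permuting keys and values and, by a separate chain of rewrites, show that
masked attention equals unmasked attention on the visible positions. The
formula in our proof of Proposition~\ref{prop:congr} is the pooling analogue of
the latter result. Their rule that row-wise maps commute with reindexing
appears here as $H(x\circ e,s\circ e)=EH$.

Short proofs of the permutation half alone are standard. One observes that
pooling depends only on a multiset, as in~\cite[Proposition~18]{chen2026}. To
cover padding, this needs a second step that removes masked terms from the
sums. Another moves a permutation matrix through the softmax and cancels it
against its transpose, as in~\cite[Claim~C.1]{candogan2026}. That does not
extend to padding as it stands, because softmax does not commute with deleting
entries. In~\eqref{eq:main} the matrix $E$ is never inverted and never passes
through the normalization, so it may be rectangular.

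The ingredients of our proof are not new. Encoding a weighted point as $(w,wx)$
goes back to M\"obius's barycentric calculus~\cite{mobius1827}. Linear
attention postpones the normalization and rebrackets a matrix product to save
computation~\cite{katharopoulos2020,choromanski2021}. Vuckovic, Baratin, and
Tachet des Combes describe attention through measures and Markov
kernels~\cite{vuckovic2020}. In that language the mask is a measure, and
$\mu(EH)=(\mu E)H$ is the classical duality between pulling back a function and
pushing forward a measure, known in array programming as gather and scatter.
What this note adds is the observation that, once the mask is separated from
the data, this one law gives both invariances.

\section{Conclusion}

Masked attention pooling is a fixed function of the product of a mask vector
and a data matrix. Selecting rows of the data therefore has the same effect as
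moving the mask to those rows. A bijection turns this into permutation
invariance, and an inclusion turns it into padding invariance.

\end{document}
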